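# Quadratic Convergence of Online DPO for Tabular Autoregressive Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tabular bandit, a suitable sampler makes direct preference optimization (DPO) converge quadratically. We ask whether this survives when responses are generated token by token. We study policies with one logit vector per prefix, responses of length at most $H$, and Bradley–Terry rewards in $[0,1]$. With stable step sizes, the known samplers fail: every mixture of boundedly many independent-pair samplers needs $2^{\Omega(H)}$ gradient steps on one simple instance. We then give a sampler that does not use the reward and whose two responses fork from a shared prefix. For fixed regularization $\beta$, plain gradient descent with this sampler reaches uniform error $\alpha$ from the reference policy in $\widetilde O(H)+O(H\log\log(1/\alpha))$ stable steps, for any vocabulary size. The guarantee tolerates inverse-polynomial gradient noise. It also holds with sampled labels, for batches nearly linear in the number of responses and polynomial in $H$ and $1/\alpha$. In the worst case over $\beta\ge1$, the dependence on $H$ is optimal among stable samplers up to logarithms.

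**Summary of the result.** Shi, Zhou and Du [1] proved quadratic convergence of DPO-Mix-R and DPO-Mix-P with exact gradients. The note [2] shows that empirical DPO-Mix-R reaches its noise floor $O(\sigma)$ in $O(\log\log(1/\sigma))$ steps. Both give each response its own logit, which is the case $H=1$. For $H>1$ the loss is nonconvex, and each comparison moves the logits along two whole paths.

Here are our step counts for tabular autoregressive policies. "Stable" means that learning rate times curvature is bounded, as defined in Section 1.

| Stable sampler | Gradient steps | Scope |
|---|---|---|
| Mixture of $k$ independent-pair samplers, or selection from $k$ i.i.d. responses | $\Omega(2^H/(k^2H))$ for constant error | one instance, $\beta=1$ (Theorem 2) |
| Any | $\Omega(H)$ for constant error | one instance, $\beta=H$, exact gradients (Theorem 3) |
| DPO-Fork | $\widetilde O(H/\min\{\beta,1\})+O(H\log\log(1/\alpha))$ for error $\alpha$ | every instance (Theorem 1) |

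Both lower bounds allow the sampler to know the reward. All three bounds count sequential updates. The number of parameters, and hence the cost of one update, can be exponential in $H$.

A fork with on-policy continuations performs a Newton step at its own prefix, but it disturbs every prefix below. Two facts control this disturbance. Forking each prefix at a rate proportional to its uncertainty is stable, and this rate matches the rate at which the prefix is disturbed. Also, the second-order errors of the $H$ layers are martingale increments, so their total size in a BMO norm does not grow with $H$.

**Earlier work.** The weight $1/\mathrm{sig}'$ used below is from [1], and its on-policy form is from PILAF [3]. Kim et al. [4] prove fast convergence of on-policy DPO for linear softmax policies, counting rounds that each solve a convex problem. Shared prefixes are used in vine sampling [5] and Step-DPO [6], and TreeRL [7] branches at uncertain tokens. For policy gradient with observed rewards, backward training is analyzed in [8], local quadratic convergence of soft policy iteration in [9], and exponential lower bounds in [10]. The martingale tools are classical [11, 12, 13]. We know of no earlier superlinear rate for DPO with an autoregressive parametrization.

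## 1 Setup and notation

The responses $\mathcal Y$ are the $A$ leaves of a rooted tree of depth $H$. An internal node, or *prefix*, $s$ has $V_s\ge2$ children $sa$. The policy $\pi=\pi_\theta$ has token distributions $\pi_s=\mathrm{softmax}(\theta_s)$. Since $\sum_s(V_s-1)=A-1$, there are fewer than $2A$ parameters.

Write $\pi(v\mid s)$ for the probability of reaching $v$ from $s$. If $s$ is a proper ancestor of $v$, write $s\prec v$, and let $s^v$ be the child of $s$ leading to $v$. The score $J(y):=\nabla_\theta\log\pi(y)$ has block $\mathbf 1_a-\pi_s$ at $s$ if $y$ passes through $sa$. Its blocks off the path of $y$ are zero.

Rewards satisfy $r(y)\in[0,1]$. The reference policy has full support, $\pi_{\theta^{(0)}}=\pi_{\rm ref}$, and the target is $\pi^\star\propto\pi_{\rm ref}e^{r/\beta}$. With $\mathrm{sig}(t)=(1+e^{-t})^{-1}$, define for each pair $(y,y')$

$$x:=\beta\log\frac{\pi(y)\pi_{\rm ref}(y')}{\pi_{\rm ref}(y)\pi(y')},\qquad \delta:=r(y)-r(y')-x,\qquad \Delta:=\mathrm{sig}(r(y)-r(y'))-\mathrm{sig}(x).$$

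The error is $\|\delta\|_\infty:=\max_{y,y'}|\delta(y,y')|$. It bounds the regularized value gap $\beta\,\mathrm{KL}(\pi\|\pi^\star)$.

A *sampler* assigns weights $w(y,y')\ge0$ to unordered pairs of distinct responses. Let $W$ be their sum. One gradient step on the DPO loss, with pair distribution $w/W$ and learning rate $W/\beta^2$, is

$$\beta(\theta^{(t+1)}-\theta^{(t)})=\sum_{\{y,y'\}}w(y,y')\,\Delta(y,y')\,\big(J(y)-J(y')\big)+\nu_t. \tag{1}$$

Here $\nu_t$ is gradient noise, and the weights are not differentiated. A *minibatch step* draws $n$ independent pairs from $w/W$ with Bradley–Terry labels. Its right side is $\frac Wn\sum_i(\mathbf 1\{y_i\text{ wins}\}-\mathrm{sig}(x_i))(J(y_i)-J(y_i'))$.

A step is **$\Lambda$-stable** if, at the current parameter,

$$G:=\frac14\sum_{\{y,y'\}}w(y,y')\,(J(y)-J(y'))(J(y)-J(y'))^\top\preceq\Lambda I. \tag{2}$$

At $\pi^\star$, learning rate times Hessian lies between $\frac34G$ and $G$. So a sampler for which the optimum is linearly stable is $3$-stable there.

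**The sampler DPO-Fork.** Choose intensities $\rho_s\ge0$. If $y$ passes through $sa$ and $y'$ through $sb$, with $a\ne b$, set

$$w(y,y'):=\frac{\rho_s}{V_s}\,\pi(y\mid sa)\,\pi(y'\mid sb)\,\omega(y,y'),\qquad \omega:=\frac1{\mathrm{sig}'(x)}=2+e^x+e^{-x}. \tag{3}$$

For $H=1$ and $\rho=1$ this is DPO-Mix-P. Let $\kappa$ be a small absolute constant, and put

$$\bar\beta:=\min\{\beta,1\},\qquad L:=1+\log H,\qquad \eta:=\frac{\kappa^2\bar\beta}{L^2},\qquad N:=\Big\lceil\frac{\log(2/\eta)}{\kappa\eta}\Big\rceil.$$

The uncertainty at $s$ is $\gamma_s:=1-\max_a\pi_s(a)$. Let $\rho_s^\circ:=(\gamma_s+1/H)/5$, computed from the current policy. The schedule has three phases.

1. For $h=H-1,\dots,0$, take $N$ steps with $\rho_s=\rho_s^\circ$ at depths greater than $h$, $\rho_s=\eta$ at depth $h$, and $\rho_s=0$ elsewhere.
2. Take $20H\lceil\log_2H\rceil$ steps with $\rho=\rho^\circ$.
3. Repeat *sweeps*. A sweep takes one step for each depth, with $\rho_s=1$ at that depth and $0$ elsewhere.

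The first two phases last

$$T_0:=HN+20H\lceil\log_2H\rceil=O\big(H\bar\beta^{-1}L^2\log(2L/\bar\beta)\big) \tag{4}$$

steps. Below, $c$ and $C$ denote positive absolute constants that may change between lines and do not depend on $\kappa$.

## 2 A norm that does not grow with the horizon

Define

$$e_s(a):=\beta\log\frac{\pi^\star_s(a)}{\pi_s(a)},\qquad f(y):=\beta\log\frac{\pi^\star(y)}{\pi(y)},\qquad D(s):=\beta\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi^\star(\cdot\mid s)\big),$$

where the divergence is between laws of full continuations. Then $f$ is the sum of the $e_s(a)$ along the path, and $\delta(y,y')=f(y)-f(y')$.

Write $\equiv$ for equality of vectors up to an additive constant, and $\operatorname{osc}$ for maximum minus minimum. We have $e_s\equiv\beta(\theta_s^\star-\theta_s)$. Also $|e_s(a)|\le\operatorname{osc}e_s$, since $\min e_s\le0\le\max e_s$. Hence

$$\|\delta\|_\infty\le2H\max_s\operatorname{osc}e_s. \tag{5}$$

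For a function $U$ on leaves, let $\bar U(v):=\mathbb E_\pi[U\mid v]$ and $\partial_vU:=(\bar U(va))_a$. With $D_v:=(D(va))_a$,

$$\partial_vf\equiv e_v-D_v. \tag{6}$$

A *field* $g$ assigns a vector $g_v\in\mathbb R^{V_v}$ to each prefix. For a policy $\mu$, define its martingale BMO norm

$$\|g\|_\mu:=\max_s\max\Big\{\operatorname{osc}g_s,\ \Big(\mathbb E_\mu\Big[\sum_{v\succeq s}\operatorname{Var}_{\mu_v}(g_v)\,\Big|\,s\Big]\Big)^{1/2}\Big\},\qquad\|g\|:=\|g\|_{\pi^\star}.$$

Sums inside such expectations run over the prefixes on the random path. Note that $\|g\|\le\sqrt H\max_v\operatorname{osc}g_v$.

An inequality written with $|g_v|_\circ$ is asserted for both seminorms $\operatorname{osc}g_v$ and $\operatorname{Var}_{\pi_v^\star}(g_v)^{1/2}$. By Minkowski's inequality, if $|g_v|_\circ\le\sum_ia_i|g^i_v|_\circ$ for all $v$, with constants $a_i\ge0$, then $\|g\|\le\sum_ia_i\|g^i\|$.

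We use two inequalities of Burkholder [11]. For a martingale starting at zero, with differences $d_i$ and terminal value $M$,

$$\Big\|\Big(\sum_i\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big)^{1/2}\Big\|_{L^4}\le C\|M\|_{L^4},\qquad \|M\|_{L^4}\le C\Big\|\Big(\sum_id_i^2\Big)^{1/2}\Big\|_{L^4}. \tag{7}$$

The next lemma contains the energy and John–Nirenberg inequalities [12] in the form we need.

**Lemma 1** (Path estimates)**.** *Run a policy $\mu$ from any node.*

*(a) If $k\ge0$ and $\mathbb E_\mu[\sum_{v\succeq s}k(v)\mid s]\le B$ for all $s$, then the path sum $S$ of $k$ satisfies $\mathbb ES^n\le n!B^n$.*

*(b) Let $\|g\|_\mu\le\varepsilon$. Let $M_i$ be the martingale with increments $g_v(a)-\mathbb E_{\mu_v}g_v$, and let $M$ be its terminal value. Then $\mathbb Ee^{\lambda M}\le\sqrt2$ for $|\lambda|\le1/(3\varepsilon)$, and $\mathbb E\exp(\max_i|M_i|/(3\varepsilon))\le12$.*

*Proof.* For (a), use $S^n\le n!\sum_{v_1\preceq\dots\preceq v_n}k(v_1)\cdots k(v_n)$ and condition successively.

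For (b), let $S$ be the sum of the conditional variances. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{2\lambda M-4\lambda^2S}\le1$. Part (a) gives $\mathbb Ee^{4\lambda^2S}\le2$. Cauchy–Schwarz proves the first claim. Doob's $L^2$ inequality for $e^{\pm M_i/(6\varepsilon)}$ proves the second, with constant $8\sqrt2<12$. □

Fix $h\ge-1$, and call the prefixes of depth greater than $h$ *active*. **When taking norms, we set every field, including $e$, to zero at inactive prefixes.** It then suffices to check the norm at active starting nodes.

**Lemma 2** (Consequences of a small error)**.** *There are absolute constants $c_*,c_1>0$ such that $\|e\|\le\varepsilon\le c_*\bar\beta$ implies the following.*

*(a) At active prefixes, $\pi_v(a)/\pi_v^\star(a)\in[e^{-\varepsilon/\beta},e^{\varepsilon/\beta}]\subset[\frac12,2]$. For every field, $c\|g\|\le\|g\|_\pi\le C\|g\|$.*

*(b) For active $s$, $0\le D(s)\le C\varepsilon^2/\beta$. The field $(D_v)$ has norm at most $C\varepsilon^2/\beta$.*

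*(c) For active $s$, $\operatorname{osc}\partial_sf\le C\varepsilon$. If $X_s$ is the maximum of $|\bar f(v)-\bar f(s)|$ along the path from $s$, including its leaf, then*

$$\mathbb E_\pi[e^{c_1X_s/\varepsilon}\mid s]\le12,\qquad\text{and so}\qquad\pi(v\mid s)\,e^{c_1|\bar f(v)-\bar f(s)|/\varepsilon}\le12\quad(v\succeq s). \tag{8}$$

*Proof.* The ratio bound follows from $|e_v(a)|\le\varepsilon$. The rest of (a) is the standard change of measure for BMO [13]. Since $\mathbb E_{\pi_v^\star}e_v\ge0$, we have $\pi(y\mid s)/\pi^\star(y\mid s)\le e^{-M/\beta}$, where $M$ is the $\pi^\star$-martingale of $e$. By Lemma 1(b), this ratio has second moment at most $\sqrt2$. Cauchy–Schwarz, Lemma 1(a) with $n=2$, and $\operatorname{Var}_{\pi_v}\le2\operatorname{Var}_{\pi^\star_v}$ give $\|g\|_\pi\le C\|g\|$. In particular $\|e\|_\pi\le C\varepsilon$, so the same argument applies with the policies exchanged.

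For (b), the identity $\mathbb E_{\pi_v}\exp(e_v/\beta)=1$ gives

$$k(v):=\beta\,\mathrm{KL}(\pi_v\|\pi_v^\star)=\beta\log\mathbb E_{\pi_v}\exp\frac{e_v-\mathbb E_{\pi_v}e_v}\beta\le\frac{\operatorname{Var}_{\pi_v}(e_v)}\beta.$$

Let $S$ be the path sum of $k$ from $s$. Then $D(s)=\mathbb E_\pi S\le C\varepsilon^2/\beta$. Moreover $\partial_vS\equiv D_v$, so $\mathbb E_\pi\sum_{v\succeq s}\operatorname{Var}_{\pi_v}(D_v)=\operatorname{Var}S\le C\varepsilon^4/\beta^2$ by Lemma 1(a).

Finally, (6) gives $\|\partial f\|_\pi\le C\varepsilon$, and Lemma 1(b) proves (c). □

We decrease $c_*$ below when needed.

## 3 One exact-gradient step for DPO-Fork

Let $\tau:=\tanh((r(y)-r(y'))/2)$ and $\psi:=\omega\Delta$. Substituting $x=r(y)-r(y')-\delta$ gives

$$\psi=\tfrac{1+\tau}2(1+e^{-x})-\tfrac{1-\tau}2(1+e^x)=\Psi(\delta),\qquad \Psi(t):=\sinh t-\tau(\cosh t-1). \tag{9}$$

We have $\Psi(0)=0$, $\Psi'(0)=1$, $e^{-|t|}\le\Psi'(t)\le e^{|t|}$, and $|\Psi(t)|,|\Psi''(t)|\le e^{|t|}$. So the remainder $R:=\psi-\delta$ satisfies $|R|\le\delta^2e^{|\delta|}$. The key estimate bounds its effect on all layers at once.

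**Lemma 3** (Horizon-free remainder)**.** *Assume $\|e\|\le\varepsilon\le c_*\bar\beta$, and let $c_2:=c_1/4$. For each active $v$, let $P_v$ be a nonnegative measure on leaves with*

$$\int e^{c_2|f(y')-\bar f(v)|/\varepsilon}\,P_v(dy')\le C. \tag{10}$$

*Then the field $R^P_v:=\int\partial_vR(\cdot,y')\,P_v(dy')$ satisfies $\|R^P\|\le C\varepsilon^2$.*

*Proof.* By Lemma 2(a) we may work under $\pi$. For small $c_*$ and all $t\ge0$,

$$(\varepsilon+t)^2e^t\le C\varepsilon^2e^{c_2t/\varepsilon}. \tag{11}$$

For $y$ below $va$ we have $|\delta(y,y')|\le X_{va}+C\varepsilon+|f(y')-\bar f(v)|$, where $X=0$ at a leaf. Hence (8), (10) and (11) bound every coordinate of $R_v^P$ by $C\varepsilon^2$.

For the variance sum, fix an active $s$. Put $Z:=f(y)-\bar f(s)$ and $z:=f(y')-\bar f(s)$, so that $\delta=Z-z$. We separate the variables $y$ and $y'$. Let

$$U_0:=1,\qquad U_1:=\frac{\sinh Z}\varepsilon,\qquad U_2:=\frac{\cosh Z-1}{\varepsilon^2},\qquad U_3:=\frac{\sinh Z-Z}{\varepsilon^2}.$$

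The addition formulas give

$$\sinh\delta-\delta=(z-\sinh z)U_0+\varepsilon(\cosh z-1)U_1-\varepsilon^2\sinh z\,U_2+\varepsilon^2U_3,$$

$$\cosh\delta-1=(\cosh z-1)U_0-\varepsilon\sinh z\,U_1+\varepsilon^2\cosh z\,U_2.$$

Cauchy's estimate on the unit disc gives $\tau=\sum_{k\ge0}t_k(y')(r(y)-\frac12)^k$ with $|t_k|\le C$. Therefore, with $U_{jk}:=U_j\cdot(r-\frac12)^k$,

$$R(y,y')=\sum_{j\le3,\ k\ge0}a_{jk}(y')\,U_{jk}(y),\qquad|a_{jk}(y')|\le C(\varepsilon+|z|)^2e^{|z|}.$$

By (11), $|U_{jk}|\le C2^{-k}e^{c_2X_s/\varepsilon}$. So (8) gives $\|U_{jk}\|_{L^4}\le C2^{-k}$ under $\pi(\cdot\mid s)$.

For $v$ on the path from $s$, we have $|z|\le|f(y')-\bar f(v)|+X_s$. Thus $\int|a_{jk}|\,dP_v\le C\varepsilon^2e^{c_2X_s/\varepsilon}$. Minkowski's inequality now gives, on every path,

$$\Big(\sum_{v\succeq s}\operatorname{Var}_{\pi_v}R_v^P\Big)^{1/2}\le C\varepsilon^2e^{c_2X_s/\varepsilon}\sum_{j,k}\Big(\sum_{v\succeq s}\operatorname{Var}_{\pi_v}\partial_vU_{jk}\Big)^{1/2}.$$

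By (7), the $(j,k)$ term has $L^4$ norm at most $C2^{-k}$. By (8), the exponential has bounded $L^4$ norm. Hölder's inequality bounds the $L^2$ norm of the left side by $C\varepsilon^2$. □

Call a step **$\varepsilon$-regular** if the following three conditions hold.

- $\|e\|\le\varepsilon\le c_*\bar\beta$.
- Prefixes at depth $h$ have $\operatorname{osc}e_s\le2$ and a common intensity $\eta'\le c_*$. Shallower prefixes have intensity zero. If $h=-1$, we put $\eta'=0$.
- Every active $v$ satisfies

$$\rho_v+\sum_{s\prec v,\ s\text{ active}}\rho_s\sqrt{\pi(v\mid s^v)}\le1. \tag{12}$$

Let $\gamma_v^\star:=1-\max_a\pi_v^\star(a)$.

**Lemma 4** (One step)**.** *Let $e^+$ be the error after an $\varepsilon$-regular exact step. There is a field $\phi$ such that, at active prefixes,*

$$|e_v^+|_\circ\le(1-\rho_v)|e_v|_\circ+(\rho_v+\gamma_v^\star)|\phi_v|_\circ,\qquad\|\phi\|\le C(\varepsilon^2/\bar\beta+\eta'). \tag{13}$$

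*At depth $h$,*

$$\operatorname{osc}e_s^+\le(1-c\eta')\operatorname{osc}e_s+C\eta'\varepsilon^2/\bar\beta. \tag{14}$$

*Shallower prefixes do not move.*

*Proof.* A pair that forks below a prefix contributes nothing to its block. This proves the last claim.

*Depth $h$.* For independent $y\sim\pi(\cdot\mid sa)$ and $y'\sim\pi(\cdot\mid sb)$, write

$$\delta=e_s(a)-e_s(b)+\zeta,\qquad\zeta:=\big(f(y)-\bar f(sa)\big)-\big(f(y')-\bar f(sb)\big)-D(sa)+D(sb). \tag{15}$$

Lemma 2 gives $|\mathbb E\zeta|\le C\varepsilon^2/\beta$ and $\mathbb Ee^{c_1|\zeta|/\varepsilon}\le C$. Hence $|\mathbb E\Psi(\zeta)|\le C\varepsilon^2/\bar\beta$, and the bounds on $\Psi'$ give

$$\mathbb E\psi=k_{ab}\big(e_s(a)-e_s(b)\big)+O(\varepsilon^2/\bar\beta),\qquad c\le k_{ab}\le C.$$

Up to a constant, the step subtracts $(\eta'/V_s)\sum_{b\ne a}\mathbb E\psi$ from $e_s(a)$. Apart from an error $O(\eta'\varepsilon^2/\bar\beta)$, this applies a stochastic matrix with all entries at least $c\eta'/V_s$. Such a matrix contracts oscillation by $1-c\eta'$, which proves (14).

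*The block at an active prefix $v$.* Let $F_v:=\operatorname{diag}\pi_v-\pi_v\pi_v^\top$, and define $F_v^\star$ likewise. For $u\preceq v$, the $v$-block of $\mathbb E_\pi[UJ\mid u]$ is $\pi(v\mid u)F_v\partial_vU$. Define the measures

$$P_v:=\frac1{V_v}\sum_b\pi(\cdot\mid vb),\qquad Q_v:=\sum_{s\prec v,\ s\text{ active}}\frac{\rho_s}{V_s}\,\pi(v\mid s^v)\sum_{b:\,sb\ne s^v}\pi(\cdot\mid sb).$$

By (12), the mass $m_v$ of $Q_v$ is at most $1-\rho_v$. If $s$ is the ancestor of $v$ at depth $h$ and $sa=s^v$, also define

$$\ell_v:=\pi(v\mid sa)\,\partial_vU^{sa},\qquad U^{sa}(y):=\frac1{V_s}\sum_{b\ne a}\mathbb E_{y'\sim\pi(\cdot\mid sb)}\psi(y,y').$$

Put $\ell=0$ if $h=-1$. The $v$-block of the sum in (1) equals

$$\rho_v\int\partial_v\psi(\cdot,y')\,P_v(dy')+F_v\int\partial_v\psi(\cdot,y')\,Q_v(dy')+\eta'F_v\ell_v.$$

In the first term, pairs through the same child contribute zero because $\psi$ is antisymmetric. Substituting $\psi=\delta+R$ and (6) yields

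$$e_v^+\equiv\big((1-\rho_v)I-m_vF_v^\star\big)e_v+\rho_v(D_v-R_v^P)+F_v(m_vD_v-R_v^Q-\eta'\ell_v)+m_v(F_v^\star-F_v)e_v. \tag{16}$$

*The fields in (16).* The measures $P_v$ satisfy (10) by Lemma 2(c). For $Q_v$, take $y'$ below $sb$ and use

$$|f(y')-\bar f(v)|\le X_{sb}+C\varepsilon+|\bar f(v)-\bar f(s^v)|.$$

By (8), $\pi(v\mid s^v)e^{c_2|\bar f(v)-\bar f(s^v)|/\varepsilon}\le\sqrt{12\,\pi(v\mid s^v)}$. Summing with (12) proves (10). So $\|R^P\|,\|R^Q\|\le C\varepsilon^2$.

Next, (15) gives $|U^{sa}(y)|\le Ce^{|f(y)-\bar f(sa)|}$. By Lemma 2(c), each coordinate of $\ell_v$ is at most $C\pi(v\mid sa)e^{|\bar f(v)-\bar f(sa)|}\le C$ in absolute value. The expected variance sum of $\ell$ from a prefix $u\succeq sa$ is at most

$$\pi(u\mid sa)^2\,\mathbb E_\pi[(U^{sa})^2\mid u]\le\mathbb E_\pi[(U^{sa})^2\mid sa]\le C.$$

Thus $\|\ell\|\le C$.

*The matrices in (16).* The first matrix is symmetric and entrywise nonnegative, has row sums $1-\rho_v$, and commutes with $F_v^\star$. It therefore contracts both seminorms by $1-\rho_v$.

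Now let $B$ be symmetric, with zero row sums and $|B_{ab}|\le t\,\pi_v^\star(a)\pi_v^\star(b)$ for $a\ne b$. We claim

$$|Bg|_\circ\le2t\gamma_v^\star|g|_\circ.$$

For oscillation, this follows from $\pi_v^\star(a)(1-\pi_v^\star(a))\le\gamma_v^\star$. For the variance $g^\top F_v^\star g$, it follows from $-tF_v^\star\preceq B\preceq tF_v^\star$ and $F_v^\star\preceq2\gamma_v^\star I$.

Apply the claim to $F_v$ with $t=4$, and to $F_v^\star-F_v$ with $t=C\varepsilon/\beta$. Let $\phi_v$ be the sum of the last three terms of (16), divided by $\rho_v+\gamma_v^\star$. The bounds above and Lemma 2(b) give (13). □

## 4 Reaching the quadratic basin

In this section and the next, assume that every step satisfies

$$\|\nu_t\|_\infty\le\xi\le c_0\bar\beta^2/H^3. \tag{17}$$

The constant $c_0$ is chosen after $\kappa$. Since $N\le4/(\kappa\eta^2)$, we can take it so small that

$$\xi\le\eta^2,\qquad2HN\xi\le1,\qquad160H^{5/2}\xi\le\eta. \tag{18}$$

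**Lemma 5** (Global phase)**.** *For small enough $\kappa$, all steps of phases 1 and 2 are regular. At time $T_0$, with all prefixes active, $\|e\|\le\kappa\bar\beta/H$.*

*Proof.* We first check (12) for $\rho^\circ$. Since $\gamma_s\le1-\pi(s^v\mid s)\le2(1-\sqrt{\pi(s^v\mid s)})$, a telescoping sum gives

$$\sum_{s\prec v}\gamma_s\sqrt{\pi(v\mid s^v)}\le2\sum_{s\prec v}\Big(\sqrt{\pi(v\mid s^v)}-\sqrt{\pi(v\mid s)}\Big)\le2.$$

So the sum in (12) is at most $3/5$, while $\rho_v^\circ\le2/5$.

Put $\lambda_v:=(\gamma_v^\star+1/H)/10$. At a regular step, Lemma 2(a) gives $\lambda_v\le\rho_v^\circ\le4\lambda_v$ for active $v$. Hence (13) becomes

$$|e_v^{t+1}|_\circ\le(1-\lambda_v)|e_v^t|_\circ+14\lambda_v|\phi_v^t|_\circ+|\nu_{t,v}|_\circ.$$

The rates $\lambda_v$ differ between prefixes, so we use the common envelope

$$k_i:=\max_{1/(10H)\le\lambda\le1}\lambda(1-\lambda)^i.$$

We have $k_i\le1/(i+1)$, and for $i\ge10H$ the maximum is at $\lambda=1/(10H)$. Thus $\sum_ik_i\le CL$.

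Unroll the recursion at each active $v$ from a time $t_v\le t$ at which it was already active. With $g_v:=(1-\lambda_v)^{t-t_v}e_v^{t_v}$, and using $\|\nu_t\|\le2\sqrt H\xi$, we get

$$\|e^t\|\le\|g\|+CL\max_{t'}\|\phi^{t'}\|+20H^{3/2}\xi. \tag{19}$$

The maximum is over the steps used in the unrolling.

*Phase 1.* Let $\varepsilon_0:=\kappa\bar\beta/L$, so that $\varepsilon_0^2/\bar\beta=\eta$. We show by induction on time that $\|e^t\|\le\varepsilon_0$ and that $\operatorname{osc}e_s^t\le2$ at inactive prefixes. A layer becomes active at the end of its own stage.

Initially $e_s(a)\equiv\beta\log\mathbb E_{\pi_{\rm ref}}[e^{r/\beta}\mid sa]\in[0,1]$. Before its stage, a prefix moves only through noise, so its oscillation is at most $1+2HN\xi\le2$. During its stage, (14) and (18) give

$$\operatorname{osc}e_s^{t+1}\le(1-c\eta)\operatorname{osc}e_s^t+C\eta^2.$$

For small $\kappa$, the oscillation stays at most $2$ and is at most $C\eta$ after $N$ steps.

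Apply (19) with $t_v$ the activation time of $v$. Then $\operatorname{osc}g_v\le C\eta$. Centering at the most likely token gives

$$\operatorname{Var}_{\pi_v^\star}(g_v)\le\gamma_v^\star(\operatorname{osc}g_v)^2\le C\eta^2k_{t-t_v}.$$

The times $t_v$ along a path are distinct, so $\|g\|\le C\eta\sqrt L$. Also $\|\phi^{t'}\|\le C\eta$ by the induction hypothesis. Therefore $\|e^t\|\le CL\eta=C\kappa\varepsilon_0\le\varepsilon_0$.

*Phase 2.* Suppose a block of $20H$ steps starts with $\|e\|\le\varepsilon$, where $\varepsilon_0/H\le\varepsilon\le\varepsilon_0$. Apply (19) from the start of the block. As long as the earlier iterates have norm at most $2\varepsilon$, the norm after $i$ steps is at most

$$\Big(1-\frac1{10H}\Big)^i\varepsilon+\frac{CL\varepsilon^2}{\bar\beta}+20H^{3/2}\xi\le\Big(e^{-i/(10H)}+\frac14\Big)\varepsilon.$$

So it stays below $2\varepsilon$ and ends below $\varepsilon/2$. After $\lceil\log_2H\rceil$ blocks it is at most $\varepsilon_0/H$. □

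## 5 Reaching the noise floor

**Lemma 6** (A sweep squares the error)**.** *There is an absolute constant $C_1\ge1$ with the following property, for small enough $\kappa$. Put $\Gamma:=2C_1H/\bar\beta$. Suppose a sweep starts with $\|e\|\le\varepsilon$, where $4H^{3/2}\xi\le\varepsilon\le\kappa\bar\beta/H$. Then its steps are $2\varepsilon$-regular, and it ends with*

$$\|e\|\le\tfrac12\Gamma\varepsilon^2+2H^{3/2}\xi,\qquad\max_v\operatorname{osc}e_v\le\tfrac12\Gamma\varepsilon^2+2H\xi. \tag{20}$$

*Proof.* Each path meets at most one prefix of nonzero intensity, so (12) holds. While $\|e\|\le2\varepsilon$, Lemma 4 gives

$$|e_v^{t+1}|_\circ\le(1-\rho_v)|e_v^t|_\circ+2|\phi_v^t|_\circ+|\nu_{t,v}|_\circ,\qquad2\|\phi^t\|\le C_1\varepsilon^2/\bar\beta.$$

Take $\kappa\le1/(4C_1)$. By induction, the norm stays at most $\varepsilon+\frac12\Gamma\varepsilon^2+2H^{3/2}\xi\le2\varepsilon$ throughout the sweep. Each prefix has $\rho_v=1$ at one step, which removes its initial error. Summing the remaining terms gives (20). □

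**Lemma 7** (Stability and sampling noise)**.** *Every regular step is $\Lambda_0$-stable for an absolute constant $\Lambda_0$. If it uses a minibatch of size $n$, then conditionally on the past, for $0<u\le1$,*

$$\mathbb P(\|\nu_t\|_\infty>u)\le4A\exp(-cnu^2/A). \tag{21}$$

*Proof.* The decomposition (15) holds at every prefix with $\rho_s>0$. Since $\omega\le4e^{1+|\delta|}$, it gives $\mathbb E\omega^2\le C$ for every fork $(sa,sb)$. Also, (12) gives $\sum_{s\prec v}\rho_s\sqrt{\pi(v\mid s^v)}\le2$ for all $v$.

Let $g$ be a parameter vector. For a fork $(sa,sb)$,

$$\langle g,J(y)-J(y')\rangle=g_s(a)-g_s(b)+M-M',$$

where $M$ and $M'$ are the $\pi$-martingales of $g$ from $sa$ and $sb$. By Cauchy–Schwarz, (7) and Minkowski's inequality,

$$\mathbb E[\omega M^2]\le C\|M\|_{L^4}^2\le C\sum_{v\succeq sa}\sqrt{\pi(v\mid sa)}\,(\operatorname{osc}g_v)^2,$$

where the sum is over the whole subtree. Sum over forks with weights $\rho_s/V_s$, and use $V_s^{-1}\sum_{a<b}(g_s(a)-g_s(b))^2\le\|g_s\|_2^2$. This gives $g^\top Gg\le C\|g\|_2^2$.

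Next, $W\le C\sum_s(V_s-1)\le CA$. The $(v,a)$ coordinate of $J(y)-J(y')$ lies in $[-1,1]$, and it is nonzero in only two cases.

- The pair forks at $v$ and uses token $a$. These pairs have total weight at most $C\rho_v$.
- The pair forks above $v$ and one response passes through $v$. By Cauchy–Schwarz, these have total weight at most $C\sum_{s\prec v}\rho_s\sqrt{\pi(v\mid s^v)}\le C$.

So each coordinate of the minibatch update is an average of $n$ independent variables, each bounded by $W$ and with second moment at most $CW$. Bernstein's inequality and a union bound give (21). □

## 6 Main theorem

**Theorem 1** (Global quadratic convergence of DPO-Fork)**.** *There are absolute constants $\kappa,c_0,\Lambda_0>0$ with the following property. Take any tree, any rewards in $[0,1]$, any full-support reference policy and any $\beta>0$, with the tabular parametrization of Section 1. Run DPO-Fork from $\pi_{\rm ref}$ for $T=T_0+jH$ steps, where $j\ge1$ and $T_0$ is given by (4). If $\|\nu_t\|_\infty\le\xi\le c_0\bar\beta^2/H^3$ for all $t<T$, then every step is $\Lambda_0$-stable and*

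$$\|\delta_T\|_\infty\le2^{-2^j}+5H^2\xi. \tag{22}$$

*In particular, exact gradients give $\|\delta_T\|_\infty\le2^{-2^j}$.*

*Proof.* Put $u_*:=4H^{3/2}\xi$, $u_0:=\kappa\bar\beta/H$ and $u_{i+1}:=\max\{\Gamma u_i^2,u_*\}$. We have $u_*\le u_0$ and $\Gamma u_0\le\frac12$. By induction,

$$u_*\le u_i\le u_0,\qquad u_i\le\max\{2^{-2^i}/\Gamma,\ u_*\}.$$

Lemmas 5 and 6 show that $\|e\|\le u_i$ after $i$ sweeps and that every step is regular. Lemma 7 gives stability. Applying (5) and (20) to the last sweep,

$$\|\delta_T\|_\infty\le H\Gamma u_{j-1}^2+4H^2\xi\le\frac H\Gamma\,2^{-2^j}+16\Gamma H^4\xi^2+4H^2\xi.$$

Finally, $H/\Gamma\le1$, and $16\Gamma H^2\xi\le32C_1c_0\le1$ for small $c_0$. □

**Corollary 1** (Log-log transient with empirical gradients)**.** *In the setting of Theorem 1, let $p\in(0,1)$.*

*(a) Suppose each coordinate of $\nu_t$ is conditionally centered and sub-Gaussian with proxy variance $\sigma^2$, where $0<\sigma\le\frac14$. Set $T=T_0+H\lceil\log_2\log_2(1/\sigma)\rceil$ and $\xi=\sigma\sqrt{2\log(4AT/p)}$. If $\xi\le c_0\bar\beta^2/H^3$, then $\|\delta_T\|_\infty\le6H^2\xi$ with probability at least $1-p$.*

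*(b) Let $0<\alpha\le\frac12$ and $T=T_0+H\lceil\log_2\log_2(2/\alpha)\rceil$. There is an absolute constant $C_2$ such that minibatches of size*

$$n\ge C_2\,A\Big(\frac{H^4}{\alpha^2}+\frac{H^6}{\bar\beta^4}\Big)\log\frac{4AT}p$$

*give $\|\delta_T\|_\infty\le\alpha$ with probability at least $1-p$.*

*Proof.* Part (a) follows from (22) and a union bound over steps and coordinates.

For (b), take $\xi=\min\{\alpha/(10H^2),\,c_0\bar\beta^2/H^3\}$. If (17) held at all earlier steps, then the inductions in Lemmas 5 and 6 show that the current step is regular. By (21), the conditional probability that (17) first fails at this step is at most $p/T$. Sum over the steps and apply (22). □

## 7 Lower bounds

Call a sampler **$K$-independent** if some distribution $\mu$ on $\mathcal Y$ satisfies $w(y,y')\le KW\mu(y)\mu(y')$ for all $y\ne y'$. The next lemma shows that uniform sampling, on-policy sampling, DPO-Mix-R, DPO-Mix-P and PILAF are all $50$-independent.

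**Lemma 8** (Examples)**.** *A mixture of $k$ samplers, each drawing its two responses independently, is $25k$-independent. A rule that selects two distinct responses from $k$ i.i.d. draws, whenever these are not all equal, is $13k^2$-independent.*

*Proof.* Let $y\sim\mu_1$ and $y'\sim\mu_2$ be independent. Put $z:=\mathbb P(y\ne y')>0$ and $u:=\mu_1+\mu_2$. Then $w(y,y')/W\le u(y)u(y')/z$. We bound this by $m(y)m(y')$ for a measure $m$ of mass at most $5$.

If $z\ge\frac14$, take $m=2u$. Otherwise, the mode $y_0$ of $\mu_1$ satisfies $\mu_1(y_0)\ge1-z$ and $\mu_2(y_0)\ge1-2z$. Take $m(y_0)=2$ and $m=u/z$ elsewhere.

For a mixture whose components carry fractions $a_i$ of the weight, use $\sum_i\sqrt{a_i}\,m_i$, which has mass at most $5\sqrt k$. For selection, a union bound shows that the pair distribution is at most $\binom k2$ times that of two independent draws conditioned to differ. □

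Both proofs below use one observation. Testing (2) on the vector $(1,-1)/\sqrt2$ in a single block shows that

$$\text{the pairs forking at a given binary prefix have total weight at most }2\Lambda. \tag{23}$$

**Theorem 2** (Independent pairs need exponentially many steps)**.** *Let $\mathcal Y=\{0,1\}^H$, let $\pi_{\rm ref}$ be uniform, let $\beta=1$, and let $r(y)$ be the last token of $y$. Suppose every step is $K$-independent and $\Lambda$-stable. The weights may depend on $r$ and on the whole history, and the steps may be exact or minibatch steps. If*

$$T\le\frac{2^{H-8}}{K\Lambda H},$$

*then $\|\delta_T\|_\infty\ge\frac12$ and $\mathrm{KL}(\pi_{\theta^{(T)}}\|\pi^\star)\ge\frac1{100}$.*

*Proof.* Fix a step. Call a prefix heavy if its subtree has $\mu$-mass greater than $1/K$, and light otherwise. There are at most $KH$ heavy prefixes.

A pair forking at a light prefix lies in a maximal light subtree. These subtrees are disjoint, so such pairs have total weight at most $\frac12KW\sum\mu(\text{subtree})^2\le W/2$. By (23), the remaining pairs have weight at most $2\Lambda KH$. Hence $W\le4K\Lambda H$.

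For the $2^{H-1}$ prefixes of the last layer, put $d_s:=\theta_s(1)-\theta_s(0)$. These start at $0$ and have target value $1$. Each response meets one such prefix, so a step changes $\sum_s|d_s|$ by at most $4W$. At time $T$, therefore, $\sum_s|d_s|\le2^{H-4}$, and at most a quarter of these prefixes have $d_s>\frac12$. At any other one, the two leaves have $|\delta|\ge\frac12$.

The target $\pi^\star$ is uniform on these prefixes. If $\pi$ gives mass at least $\frac12$ to those with $d_s>\frac12$, Pinsker's inequality gives $\mathrm{KL}\ge\frac18$. Otherwise, the chain rule and Pinsker's inequality give $\mathrm{KL}\ge(\mathrm{sig}(1)-\mathrm{sig}(\frac12))^2>\frac1{100}$. □

**Theorem 3** (Every stable sampler can need linearly many steps)**.** *For every $H\ge2$ there is a binary tree of depth $H$, and an instance on it with $\beta=H$, such that any $T\le H/(1000\Lambda)$ exact $\Lambda$-stable steps leave $\|\delta_T\|_\infty\ge\frac12$.*

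*Proof.* Take prefixes $s_1,\dots,s_H$. For $i<H$, the children of $s_i$ are $s_{i+1}$ and an *exit* leaf $z_i$ of reward $1$. The children of $s_H$ are two *final* leaves of reward $0$. Under $\pi_{\rm ref}$, each exit token has probability $p_0=1/(30H^2)$, and the final token is uniform.

Let $d_i$ be the change since time zero in $\beta$ times the logit gap at $s_i$, with the exit counted positively. As long as all $|d_i|\le H$, the exit probabilities satisfy $p_i\le1/(10H^2)$, and both final tokens have probability at least $\frac14$. Testing (2) in single blocks then gives three bounds.

- The total weight is at most $2\Lambda H$, by (23).
- The pairs containing a given $z_i$ have weight at most $8\Lambda$.
- The *mixed* pairs, with one exit and one final leaf, have weight at most $32\Lambda$.

So one step moves $d_i$ by at most $2(8\Lambda+2\Lambda Hp_i)\le17\Lambda$ for $i<H$, and moves $d_H$ by at most $68\Lambda$. Hence $|d_i|\le H$ persists up to time $T$.

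The sum of the exit coordinates of $J(y)$ is $\mathbf 1\{y\text{ is an exit}\}$ minus a number in $[0,1/(10H)]$. Thus one step raises $\sum_{i<H}d_i$ by at most $2(2\cdot32\Lambda+\Lambda/5)\le129\Lambda$. At time $T$, some $i<H$ has $d_i\le0.26$. Let $y$ be the more likely final leaf. Then

$$x(z_i,y)\le d_i+\beta\sum_{i<j<H}\log\frac{1-p_0}{1-p_j}\le0.26+0.2,$$

and so $\delta(z_i,y)>\frac12$. □

**Remark 1** (Why the sampler must cycle). Take the tree of Theorem 3, any $\beta$, and a target $\pi^\star$ whose probabilities obey the bounds in that proof. Let $g$ be the indicator of the exit coordinates, centered in each block. The same bounds give $g^\top Gg\le C\|G\|_{\rm op}$ at $\pi^\star$, while $\|g\|_2^2=(H-1)/2$. So for every sampler, the Hessian at $\pi^\star$ has condition number $\Omega(H)$ on centered logits. For large $H$, no single sampler and learning rate can cancel the linear term as in [1, 2].

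We do not know whether the factor $1/\bar\beta$ or the logarithms in (4) are necessary. We have not optimized the power of $H$ in the noise floor. Policies that share parameters between prefixes are not covered.
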